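# The Value of Feedback for Misaligned AI

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang and Hadfield-Menell showed that a human with $L$ sources of utility can reach her optimum through incomplete proxies if the robot leaves unmentioned attributes alone and she keeps revising the proxy in response to the state. We determine what she can guarantee without ever observing the state. Her utility is concave and measured from the attributes' lower bounds. The feasible set is convex and unknown, apart from bounds on its size and exchange rates. In each round the robot exactly maximizes a proxy on at most $J$ attributes with the others fixed, and only the final state is scored. For all $L\ge4$ and $2\le J<L$ we prove that: 1) the optimal worst-case guarantee of a sequence of proxies fixed in advance is exactly half of the optimal utility; 2) for a randomly chosen sequence it is a $1-\Theta(\log L/L)$ fraction in expectation; and 3) one observation of one attribute brings the guarantee arbitrarily close to the optimum. Two-attribute proxies suffice throughout. Our sequences are very long and may pass through states of low utility.

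## 1 Introduction

In the *Romance of the Three Kingdoms*, the strategist Zhuge Liang cannot accompany a dangerous mission. He hands its escort three sealed pouches, to be opened in order, and each turns out to hold the right instruction. The designer of an autonomous system is in a similar position when she writes its objectives before deployment. Unlike Zhuge Liang, she cannot foresee the world that it will meet.

Zhuang and Hadfield-Menell [12] give a model in which the designer cares about $L$ attributes but can mention only $J<L$ in an objective. They identify conditions under which optimizing a fixed objective is arbitrarily costly, and they study two remedies: holding the unmentioned attributes constant, and revising the objective as the state changes. Their only protocol that reaches the optimum uses both [12, Proposition 5]. At every step, the human compares the sensitivities of all $L$ attributes and issues a new proxy on two of them. They conclude that reward design should be dynamic and interactive.

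These are separate requirements. An objective can change over time according to a plan, with nobody watching. Watching is also demanding for a designer who could not list all the attributes in the first place. We ask how much of the guarantee survives without it.

For $L\ge 4$, $2\le J<L$, concave utilities, and the convex worlds and exact optimization of Section 2, the answer is as follows.

| What the human can do | Fraction of optimal utility guaranteed at the end |
|---|---|
| Issue a fixed sequence of proxies | exactly $1/2$ |
| Draw that sequence at random | between $1-\frac{2\ln(2L)}{L-1}$ and $1-\frac{\ln L}{2^{15}L}$, in expectation |
| Read one attribute, once, before the last proxy | $1$ |

Each entry is a supremum over strategies. We make three contributions: 1) we show that a last proxy chosen without feedback causes these losses, whatever happened earlier and even if it mentions all but one attribute; 2) we construct a sequence of two-attribute proxies that surveys the unknown world, records the result in an attribute, and steers all but two attributes accordingly; and 3) we match the lower bounds with a Nash product on the remaining pair. The value of feedback therefore lies entirely in the last round. With randomization, it vanishes as $L$ grows.

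### 1.1 Related Work

**Incomplete Objectives.** The closest work is [12]. Cross et al. [2] extend its negative result to proxies that mention every attribute but trade them off incorrectly. Gan and Li [5] combine instructions on a few dimensions with guardrails in a quadratic delegation model. Both later papers concern a single deployed objective. We know of no earlier bounds for sequences of proxies chosen without feedback.

**Impact Minimization.** Our robot is the idealization in [12] of the low-impact agents proposed by Armstrong and Levinstein [1], who also observe that several such agents can together have a large impact. Optimality through pairwise reallocation has a long history in exchange economies [4].

**Control Without Sensing.** Fixed sequences of motions can orient a part whose pose is unknown [3, 6]. The use of a state variable to carry information goes back to Witsenhausen [11], and Kocherlakota [7] uses money holdings to encode histories. Our construction borrows these ideas. Here the only available action is to name an increasing objective, and the right destination depends on the unknown world.

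**Tools.** We use the Nash product [8] and its familiar guarantee of half of each party's maximum. The lower bounds combine a revealed-preference contradiction [9] with the additive form of secret sharing [10].

## 2 A Model of Alignment Without Feedback

### 2.1 Model Specification

Fix $L\ge4$ and $2\le J<L$. We place the lower bound of every attribute at $0$, so states lie in $\mathbb R_+^L$. We write $e_i$ for a basis vector and $\mathbf 1$ for the all-ones vector. Distances are in the maximum norm, and distances between sets are Hausdorff distances.

**Utility Function.** The human's utility $U$ is continuous, concave and strictly increasing, with $U(0)=0$. Hence $U(\lambda s)\ge\lambda U(s)$ for $\lambda\in[0,1]$.

**Worlds.** For an integer $\Lambda\ge L$, let $\mathcal W_\Lambda$ consist of the compact, convex, downward closed sets $S\subset\mathbb R_+^L$ with $[0,1/\Lambda]^L\subset S\subset[0,\Lambda]^L$ that have the *exchange property*:
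$$s\in S,\quad i\ne j,\quad 0\le\Lambda t\le s_j\quad\Longrightarrow\quad s+te_i-\Lambda te_j\in S .$$
These classes grow with $\Lambda$. Call a compact set $\{s\ge0:C(s)\le0\}$ a *smooth world* if $C$ is smooth, convex and strictly increasing on $\mathbb R^L$ and $C(0)<0$. Every smooth world lies in some $\mathcal W_\Lambda$, because the partial derivatives of $C$ are positive and have bounded ratios on bounded sets.

Let $U^*(S)=\max_S U$. The *loss* of a state $s\in S$ is $1-U(s)/U^*(S)$.

**Proxies.** A proxy is a set $A$ of attributes with $2\le|A|\le J$, together with a continuous, strictly increasing $f:\mathbb R_+^A\to\mathbb R$. We omit one-attribute proxies, which do nothing once the constraint binds.

**Robot.** In one round, the robot keeps $s_{-A}$ fixed and replaces $s_A$ by a maximizer of $f$ on the *slice* $\{y:(y,s_{-A})\in S\}$. We call any state produced in this way an *outcome* of the proxy. This is the impact-minimizing robot of [12], with optimization run to completion in each round.

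**Schedules.** A schedule $\sigma$ is a finite, nonempty sequence of proxies. It may depend on $U$ and $\Lambda$, but not on the world or the state. Let $\rho(\sigma,U,S)$ be the infimum of final utility divided by $U^*(S)$, over initial states in $S$ and choices among maximizers. The deterministic and randomized values are
$$D(L,J)=\inf_{U,\Lambda}\ \sup_\sigma\ \inf_{S\in\mathcal W_\Lambda}\rho(\sigma,U,S),\qquad R(L,J)=\inf_{U,\Lambda}\ \sup_\nu\ \inf_{S\in\mathcal W_\Lambda}\mathbb E_{\sigma\sim\nu}\,\rho(\sigma,U,S),$$
where $\nu$ ranges over distributions on schedules.

### 2.2 Example: Content Recommendation

Take the four attributes of the recommender system in [12]: revenue, engagement quality, diversity and community well-being. A designer writes one schedule for many platforms, and its last proxy concerns revenue and engagement. Two platforms may offer almost the same tradeoff between these attributes but differ greatly in well-being. The designer may then want revenue on one and engagement on the other. The last proxy must rank the pairs of values in the same way on both. Section 3 measures the cost of this obstruction, and Section 4 shows that the rest of the problem can be solved blindly.

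## 3 The Cost of the Last Proxy

We first build small instances that make incompatible demands on a proxy. We then embed them all in one utility function, so that knowing $U$ does not reveal which instance is being played.

An *instance* $\omega$ consists of a downward closed polytope $P_\omega\subset\mathbb R_+^L$ with nonempty interior and a function $U_\omega(x)=\min_{k\in F}x_k/w_k$, where $F\neq\emptyset$, $w_k>0$ and $\max_{P_\omega}U_\omega\ge1$. A point $x\in P_\omega$ is *$\eta$-good* if $U_\omega(x)\ge1-\eta$. Write $x\prec P$ if some point of $P$ exceeds $x$ in every coordinate.

For $0<\eta<1$, two instances *$\eta$-conflict on $A$* if all $\eta$-good points $x\in P_\omega$ and $x'\in P_{\omega'}$ satisfy
$$(x'_A,x_{-A})\prec P_\omega\qquad\text{and}\qquad(x_A,x'_{-A})\prec P_{\omega'} .\tag{1}$$

**Lemma 1.** *Let $\Omega$ be a finite family of instances. Suppose that for each $A$ with $2\le|A|<L$ there are disjoint pairs in $\Omega$, the $m$th of which $\eta_m$-conflicts on $A$, with $\sum_m\eta_m\ge\alpha|\Omega|$ and $\max_m\eta_m\ge\beta$. Then for every $\varepsilon>0$ there are a smooth utility and a finite family of smooth worlds with the following property. For any proxy, and any choice of one outcome of it in each world, the average loss is at least $\alpha-\varepsilon$ and the largest loss is at least $\beta-\varepsilon$.*

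*Proof.* We take $\varepsilon\le1/2$ and prove the claim with $6\varepsilon$ in place of $\varepsilon$.

**Smoothing the worlds.** The points on the left of each relation in (1) form a compact set. So there is $\kappa\in(1-\varepsilon,1)$ such that all the given conflicts hold with $\kappa P_\omega$ and $\kappa P_{\omega'}$ on the right.

Write $P_\omega=\{x\ge0:\ell(x)\le1\text{ for all }\ell\}$, for finitely many linear forms $\ell$ with nonnegative coefficients. For large $T$, the constraint $C(x)=\ln\sum_\ell e^{T(\ell(x)-1)}$ defines a smooth world $S_\omega$ with $\kappa P_\omega\subset S_\omega\subset P_\omega$.

Choose $x_\omega\in S_\omega$ with positive coordinates and $U_\omega(x_\omega)\ge1-\varepsilon$. Let $\xi>0$ be the least coordinate of any $x_\omega$. Put $U_\omega^+(x)=U_\omega(x)+\varepsilon'\sum_kx_k$, with $\varepsilon'>0$ so small that $U^+_\omega\le U_\omega+\varepsilon$ on every $P_\omega$.

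**Combining the utilities.** Identify $\Omega$ with $\mathbb Z_N$. For $a\in\{0,\dots,N-1\}^L$ let
$$\omega(a)=\sum_ka_k \bmod N,\qquad b(a)=(Na_1,a_2,\dots,a_L).$$
For a large $B>1$, let $M_a$ be the diagonal matrix with entries $B^{b_k(a)}$, and let $v_a\ge1$ be their geometric mean. Define
$$S_a=M_aS_{\omega(a)},\qquad U_0(s)=\min_a\ v_a\,U^+_{\omega(a)}(M_a^{-1}s).$$

If $a'\ne a$, the integer vector $b(a)-b(a')$ is not constant. Indeed, a common value would be a multiple of $N$ of absolute value less than $N$, and hence zero. Some coordinate of this vector therefore exceeds its mean by at least $1/L$. At $s=M_ax_{\omega(a)}$, the term indexed by $a'$ is thus at least $v_a\varepsilon'\xi B^{1/L}$, which exceeds $v_a$ when $B$ is large. Hence $\max_{S_a}U_0\ge(1-\varepsilon)v_a$.

The function $U_0$ is a minimum of finitely many linear forms $\ell$ with positive coefficients. Let $U=-T^{-1}\ln(\operatorname{avg}_\ell e^{-T\ell})$. This is a smooth utility function, and $U_0\le U\le U_0+\varepsilon$ for large $T$. If $x\in S_{\omega(a)}$ is not $\eta$-good, then
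$$\frac{U(M_ax)}{U^*(S_a)}\le\frac{1-\eta+2\varepsilon}{1-\varepsilon}\le1-\eta+6\varepsilon.\tag{2}$$

**Applying a proxy.** Fix $(A,f)$ and $k\notin A$. Group together the indices $a$ that differ only in coordinate $k$. Within a group, $\omega(a)$ takes every value once, and $M_a$ acts on the attributes in $A$ by one fixed matrix $M$.

Consider two worlds in a group whose instances form the $m$th pair, with outcomes $M_ax$ and $M_{a'}x'$. Suppose that $x$ and $x'$ are both $\eta_m$-good. By (1), the slice through the first outcome contains a point strictly above $Mx'_A$, so $f(Mx_A)>f(Mx'_A)$. The second world gives the reverse inequality, a contradiction. By (2), one of the two outcomes has loss at least $\eta_m-6\varepsilon$. Since the pairs are disjoint and losses are nonnegative, both conclusions follow. ∎

**Theorem 1.** *For every $\varepsilon>0$ there are a smooth utility and finitely many smooth worlds such that, for any proxy and any choice of its outcomes, the loss in some world is at least $1/2-\varepsilon$. In particular, $D(L,J)\le1/2$.*

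*Proof.* Take $0<\varepsilon<1/2$. For each attribute $i$, let $U_i(x)=x_i$, and let $P_i$ be the downward closure of the segment
$$x^i(t)=(1-t)e_i+(1+\varepsilon)\,t\,(\mathbf 1-e_i),\qquad 0\le t\le1 .$$
We show that instances $i$ and $j$ $(\frac12-\varepsilon)$-conflict on any $A$ containing both. Good points satisfy $x\le x^i(t)$ and $x'\le x^j(t')$ for some $t,t'\le\frac12-\varepsilon$. Since $t'<1/(2+\varepsilon)$, there is $t''$ with
$$\frac{1-t'}{1+\varepsilon}<t''<1-(1+\varepsilon)t' .$$
Then $x^i(t'')$ exceeds $x'$ in coordinates $i$ and $j$. In every other coordinate it exceeds $1/2$, while $x$ and $x'$ are below $1/2$. This proves the first half of (1), and the second is symmetric. Apply Lemma 1 and rescale $\varepsilon$. ∎

The theorem places no restriction on the state before the round. It applies even if that state is optimal, so no schedule can promise that utility never falls.

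Randomization might help because the world cannot know which attributes the last proxy will mention. The next construction threatens many pairs at once. For each $r\le L/2$, about a $1/L$ fraction of pairs loses about $1/r$.

**Theorem 2.** *There are a smooth utility and finitely many smooth worlds such that, for any proxy and any choice of its outcomes, the average loss is at least $2^{-15}\ln L/L$. In particular, $R(L,J)\le1-2^{-15}\ln L/L$.*

*Proof.* Let $n=\lfloor L/2\rfloor$. For $1\le r\le n$ put
$$d_r=\lceil\log_4r\rceil,\qquad c_r=2^{-d_r}\in\Big[\frac1{2\sqrt r},\frac1{\sqrt r}\Big],\qquad\eta_r=\frac1{4096\,r},$$
and let $\zeta=\eta_n$.

**Instances.** An instance is indexed by a list $k_1,\dots,k_n$ of distinct *fragile* attributes and a vector $m\in\{1,\dots,4d_n\}^L$. Measure attribute $k$ in units of $2^{m_k}$. In these units, $U_\omega$ is the minimum of the fragile attributes, and $P_\omega$ is the downward closure of the convex hull of the following points:

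- $u^0$ is $1$ on the fragile attributes and $0$ elsewhere.
- $u^r$, for $1\le r\le n$, is $1/2$ at $k_r$, is $1+\zeta c_r$ on the other fragile attributes, and is $2c_r$ elsewhere.

**Good points.** Suppose that $x$ is $\eta_r$-good and lies below the convex combination $\sum_{\ell\ge0}\lambda_\ell u^\ell$. Let $t=\sum_{\ell\ge1}\lambda_\ell c_\ell\le 1$. For $\ell\geq 1$, coordinate $k_\ell$ gives $1-\eta_r\le1+\zeta t-\lambda_\ell/2$. Hence $\lambda_\ell\le4\eta_r=1/(1024r)$. The weights sum to at most one, so
$$t\le\frac1{1024r}\sum_{\ell=1}^{1024r}\frac1{\sqrt\ell}\le\frac1{16\sqrt r}\le\frac{c_r}8 .$$
Consequently, in the units of the instance,
$$x_k\le1+\zeta c_r/8\ \text{ for fragile }k,\qquad x_k\le c_r/4\ \text{ for all other }k.\tag{3}$$

**Conflicts.** Given $A$, fix distinct $i,j\in A$. Say that $\omega$ has *type $r$* if $k_r=i$, attribute $j$ is not fragile, $m_i\le4d_n-d_r$, and $m_j>d_r$. Pair it with the instance $\omega'$ obtained by setting
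$$k'_r=j,\qquad m'_i=m_i+d_r,\qquad m'_j=m_j-d_r .$$
These pairs are disjoint, both within and across types.

Let $x$ and $x'$ be $\eta_r$-good for $\omega$ and $\omega'$, and measure both in the units of $\omega$. By (3), both lie strictly below the point $u^r$ of $\omega$ in every coordinate other than $i$ and $j$. Converting units in (3) also gives
$$x'_i\le2^{d_r}c_r/4=1/4<u^r_i,\qquad x'_j<2\cdot2^{-d_r}=u^r_j .$$
Thus $(x'_A,x_{-A})\prec P_\omega$. Exchanging the roles of $i$ and $j$ gives the other half of (1). So the pair $\eta_r$-conflicts on $A$.

The fraction of instances of type $r$ is at least $\frac1L\cdot\frac{L-n}{L-1}\cdot(\frac34)^2\ge\frac1{4L}$. Lemma 1 therefore applies with
$$\alpha=\frac1{4L}\sum_{r=1}^n\eta_r>\frac{\ln(n+1)}{2^{14}L}\ge\frac{\ln L}{2^{15}L}.$$
The bound on average loss holds for the last proxy of every schedule. Under any distribution on schedules, some world therefore has at least this expected loss. ∎

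## 4 Steering Without Feedback

We now match these bounds with two-attribute proxies. Fix $\Lambda$. A *run* of a schedule consists of a world in $\mathcal W_\Lambda$, an initial state and the robot's choices among maximizers.

By the exchange property, if one attribute can be raised with all others fixed, then each can. Every round therefore ends at a *maximal* state, where none can be raised. The same property shows that the maximal states in a slice on $\{i,j\}$ form a graph
$$s_j=h(s_i),\qquad0\le s_i\le\bar x,\qquad h(\bar x)=0,$$
where all difference quotients of $h$ lie in $[-\Lambda,-1/\Lambda]$.

### 4.1 Two Basic Proxies

**Lemma 2.** *Let $\psi:\mathbb R_+\to\mathbb R_+$ be $\frac1{4\Lambda}$-Lipschitz. There is a proxy $\mathrm{Set}(i,j,\psi)$ whose outcome is the unique point of the graph with $s_i=\psi(s_j)$, if such a point exists. Otherwise its outcome has $s_j=0$.*

*Proof.* Let $f=s_j+g(s_i-\psi(s_j))$, where $g(u)=\min\{2\Lambda u,\,u/(2\Lambda)\}$. This is strictly increasing in both variables. The function $u(x)=x-\psi(h(x))$ has $u(0)\le0$ and difference quotients in $[3/4,5/4]$. Along the graph, the difference quotients of $f$ are at least $-\Lambda+3\Lambda/2>0$ where $u\le0$. They are at most $-1/\Lambda+5/(8\Lambda)<0$ where $u\ge0$. So $f$ is maximized at the zero of $u$, or at $\bar x$ if there is none. ∎

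Attribute 1 will serve as a reservoir. To *clear* attribute $k\neq 1$ is to apply $\mathrm{Set}(k,1,0)$, which always gives $s_k=0$.

**Lemma 3.** *For $\theta\ge0$ and $\delta>0$ there is a proxy $\mathrm{Test}(i,j,\theta,\delta)$ that takes every maximal state with $s_i=0$ to a state with $s_i\in\{0\}\cup[\delta,2\delta]$. The result has $s_i=0$ if initially $s_j\le\theta$, and $s_i\ge\delta$ if initially $s_j\ge\theta+3\Lambda\delta$.*

*Proof.* Take the strictly increasing function
$$f=s_j+\frac{s_i}{2\Lambda}+\frac2\delta\,(s_j-\theta)_+\min\{(s_i-\delta)_+,\delta\}.$$
Along the graph, $f$ is strictly decreasing for $s_i\le\delta$ and for $s_i\ge2\delta$. This proves the first claim.

The initial value of $s_j$ is $h(0)$. If $h(0)\le\theta$, the last term vanishes and $f$ decreases along the whole graph. If $h(0)\ge\theta+3\Lambda\delta$, then $\bar x\ge3\delta$ and $h(2\delta)\ge h(0)-2\Lambda\delta\ge\theta+\Lambda\delta$. Hence $f(2\delta,h(2\delta))>h(0)=f(0,h(0))$. ∎

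Near the threshold the test may give either answer, but it always gives one of the two.

### 4.2 Attributes as Memory

Suppose that every run is assigned a *label* $q$ from a finite set $Q$. We discard labels that never occur. Attribute $k$ *stores* the label at a given round if there are disjoint compact intervals $I_q\subset(0,\infty)$ such that $s_k\in I_q$ in every run with label $q$. Intervals may be single points. They are known when the schedule is written, although the label of the actual run is not.

**Lemma 4.** *Suppose that, after some round, attribute $k$ stores the label and $s_l=0$. Let $\pi:Q\to\{1,\dots,|Q|\}$ be a bijection. For all small enough $\tau>0$, one round on $\{k,l\}$ gives $s_l=\tau\pi(q)$. Attribute $k$ still stores the label, in its old intervals extended slightly to the left.*

*Proof.* Extend each $I_q$ to the left by $\Delta>0$, keeping the intervals disjoint and positive. Let $\psi$ equal $\tau\pi(q)$ on the extended $I_q$, interpolate linearly between intervals, and extend by constants. For small $\tau$, this function is $\frac1{4\Lambda}$-Lipschitz and $\Lambda\tau|Q|\le\Delta$. The graph then has a point with $s_l=\tau\pi(q)$, and there $s_k$ lies in the extended $I_q$. So this point is the outcome of $\mathrm{Set}(l,k,\psi)$. ∎

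A copy is tiny. The next lemma enlarges it to any prescribed feasible size, without knowledge of the exchange rates.

**Lemma 5.** *Suppose that attribute 3 stores the label. Let $K$ be $\{3\}$ or $\{3,\dots,L\}$. For each $k\in K$, let the targets $v^q_k$, $q\in Q$, be distinct positive numbers. Suppose that, for some $\delta>0$, the state $\delta e_2+\sum_{k\in K}v^q_ke_k$ is feasible in every run with label $q$. Then for every $r>0$ the schedule can be extended so that $s_k\in[v_k^q-r,v_k^q]$ for $k\in K$, and $s_k=0$ for $k\notin K\cup\{1\}$.*

*Proof.* We may assume that $r$ is less than the gaps between the targets for each attribute.

Clear all attributes except 1 and 3. Using Lemma 4, copy the label from 3 to 4, clear 3, copy from 4 to each $k\in K\setminus\{4\}$, and clear 4. If $4\in K$, copy from 3 to 4 again. Choose $\pi$ and $\tau$ so that each $k\in K$ now stores the label in intervals that lie below all of its targets and are ordered as they are.

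Treat the attributes $k\in K$ one at a time. For each, treat the labels in decreasing order of their targets. For label $q$, put $v=v^q_k$, and let $a$ be the right endpoint of the next interval below $I_q$, or $0$ if there is none. Define
$$\varphi(x)=\big(\min\{x-a,\,v-x\}\big)_+,\qquad\kappa=\min\{1/(4\Lambda),\,\delta/v\}.$$
In runs with any other label, $\varphi(s_k)=0$. Now repeat the two rounds
$$\mathrm{Set}(2,1,\delta),\qquad\mathrm{Set}(2,k,\delta-\kappa\varphi).$$

As long as no attribute in $K$ exceeds its target, the first round gives $s_2=\delta$ by the feasibility assumption. In the second round, the function $u$ of Lemma 2 has $u(\delta)=\kappa\varphi(s_k)$. If this is zero, nothing moves. Otherwise $u$ has a zero in $[0,\delta)$, and the new state $s'$ satisfies $\delta-s_2'=\kappa\varphi(s_k')>0$. It follows that
$$s_k+\kappa\varphi(s_k')/\Lambda\le s_k'<v .$$
So targets are never exceeded. In a run with label $q$, every repetition that ends below $v-r$ gains at least $(\kappa/\Lambda)\min\{\min I_q-a,\ r\}$. A fixed number of repetitions therefore suffices for all runs. After treating every attribute and label, clear attribute 2. ∎

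### 4.3 Surveying the World

**Theorem 3.** *Let $\varepsilon>0$, and choose any destination $G(S)\in S$ for each $S\in\mathcal W_\Lambda$. There are a schedule of two-attribute proxies, a finite labeling of its runs, worlds $S_q\in\mathcal W_\Lambda$ and points $y^q$ such that every run with world $S$ and label $q$ satisfies:*

1. *$S$ is within $\varepsilon$ of $S_q$;*
2. *$y^q\in S$, and $y^q$ is within $\varepsilon$ of $G(S_q)$;*
3. *the final state has $y^q_k-\varepsilon\le s_k\le y_k^q$ for all $k\ge3$.*

*Moreover, attribute 3 stores the label at the end.*

*Proof.* Choose $\mu>0$ with $9\Lambda^3\mu\le\min\{\varepsilon,1\}$. We probe the points $y$ of the grid $\mu\mathbb Z^L\cap[0,\Lambda]^L$ in order of nondecreasing $y_3$. Each probe produces a bit. The label is the string of bits so far, and attribute 3 stores it. To start, clear attributes $2,\dots,L$ and apply $\mathrm{Set}(3,1,1/\Lambda)$. This stores the empty string.

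Attribute 3 must also take part in the probes, and asking for an infeasible value of it could erase the label. To prevent this, call $y$ *safe* for a label if $y_3=0$ or the earlier point $3\Lambda\mu e_1+(y_3-\mu)e_3$ was accepted. Call $y$ *accepted* if it is safe and its bit is $1$. We prove by induction that, in every run:

- (i) every accepted point is feasible;
- (ii) if $y$ is safe and $y+\mu\mathbf 1$ is feasible, then $y$ is accepted.

**One probe.** Choose distinct targets $v^q$. Take $v^q\in(y_3,y_3+\mu)$ if $y$ is safe for $q$, and $v^q\in(0,\mu)$ otherwise. The state $\mu e_2+v^qe_3$ is feasible in runs with label $q$. If $v^q<\mu$, this is because $S$ contains $[0,1/\Lambda]^L$. Otherwise it follows from (i) and the exchange property, applied to the point that makes $y$ safe.

Take $\delta>0$ and $r=\delta/(2\Lambda)$ so small that $3\Lambda\delta$ is less than $\mu$ and less than all gaps between targets. Require also that each $[v^q-r,v^q]$ lie in the open interval from which $v^q$ was chosen. The probe has five steps.

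1. Use Lemma 5 with $K=\{3\}$ to obtain $s_3\in[v^q-r,v^q]$.
2. Apply $\mathrm{Set}(k,1,y_k)$ for $k=2$ and for $k=4,\dots,L$.
3. Apply $\mathrm{Set}(4,2,0)$. This empties attribute 4 without changing $s_1$ or $s_3$.
4. Apply $\mathrm{Test}(4,1,y_1,\delta)$. The new bit is $1$ if $s_4>0$, and $0$ otherwise.
5. Apply $\mathrm{Set}(4,3,0)$.

If the bit is $0$, step 5 leaves $s_3$ in $[v^q-r,v^q]$. If it is $1$, step 5 adds between $\delta/\Lambda$ and $2\Lambda\delta$, so $s_3\in[v^q+r,v^q+2\Lambda\delta]$. All these intervals are disjoint. Attribute 3 therefore stores the extended label.

If a round in step 2 misses its value $y_k$, it leaves $s_1=0$. The later rounds of that step cannot raise $s_1$, since each begins at a maximal state with $s_k=0$. A bit of $1$ requires $s_1>y_1\ge0$, so in that case no round missed. If $y$ is also safe, the state after step 2 dominates $y$. This proves (i).

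If $y$ is safe and $y+\mu\mathbf 1\in S$, then every round of step 2 succeeds, because $s_3<y_3+\mu$. By maximality, $s_1\ge y_1+\mu\ge y_1+3\Lambda\delta$. Lemma 3 gives (ii).

**The label approximates the world.** Suppose that a grid point $y$ has $y+4\Lambda\mu\mathbf 1\in S$. Applying (ii) successively to the points $3\Lambda\mu e_1+n\mu e_3$ with $0\le n\mu\le y_3$ shows that they are all accepted. Hence $y$ is safe, and by (ii) it is accepted.

Now take any $s\in S$ and put $\kappa=8\Lambda^2\mu$. By convexity, $(1-\kappa)s+8\Lambda\mu\mathbf 1\in S$. Round $(1-\kappa)s$ down to the grid and add $\mu\mathbf 1$. This gives an accepted point $y$ with
$$y\ge\mu\mathbf 1,\qquad\|y-s\|\le\kappa\Lambda+\mu\le\varepsilon.\tag{4}$$
By (i), this point is feasible in every run with the same final label. So the worlds of any two such runs are within $\varepsilon$ of each other.

**Moving to the destination.** For each final label $q$, let $S_q$ be the world of some run with that label. Let $y^q$ be the point given by (4) for $s=G(S_q)$. Claims 1 and 2 follow.

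For each $k\ge3$, choose distinct targets $v_k^q\in(y_k^q-\mu,y_k^q)$. Since $y^q$ is feasible and $y^q\ge\mu\mathbf 1$, Lemma 5 applies with $K=\{3,\dots,L\}$ and $\delta=\mu$. A small enough $r$ gives claim 3 and leaves the label stored in attribute 3. ∎

Only the tradeoff between attributes 1 and 2 remains. A single observation settles it.

**Corollary 1.** *For every $U$, $\Lambda$ and $\varepsilon>0$, a human who follows a fixed schedule, reads $s_3$ once, and then chooses one two-attribute proxy can guarantee loss at most $\varepsilon$ in every world of $\mathcal W_\Lambda$.*

*Proof.* Apply Theorem 3 with accuracy $\varepsilon'$ and with $G(S)$ a maximizer of $U$. The human reads $q$ from $s_3$ and applies $\mathrm{Set}(2,1,y_2^q)$. Since $y^q\in S$ and $s_k\le y^q_k$ for $k\ge3$, the outcome has $s_2=y_2^q$ and $s_1\ge y_1^q$. It therefore dominates $G(S_q)-2\varepsilon'\mathbf 1$. Also, $S$ is within $\varepsilon'$ of $S_q$. The claim follows for small $\varepsilon'$, because $U$ is uniformly continuous on $[0,\Lambda]^L$ and $U^*(S)\ge U(\mathbf 1/\Lambda)>0$. ∎

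### 4.4 Choosing the Last Proxy Blindly

Without that observation, we finish with a shifted Nash product
$$f_\gamma(s_i,s_j)=\ln(s_i+\gamma)+\ln(s_j+\gamma),\qquad\gamma>0 .$$
Let $u_{ij}(S,z)$ be the utility of its unique outcome when the other attributes are fixed at $z$. Let $V_{ij}(S)$ be the supremum of $u_{ij}(S,z)$ over all $z$ with a nonempty slice.

**Proposition 1.** *For all $i\ne j$ and $\gamma,\varepsilon>0$, some schedule of two-attribute proxies ends with utility at least $V_{ij}(S)-\varepsilon$ in every run, where $S$ is the world of the run.*

*Proof.* Rename the attributes so that $\{i,j\}=\{1,2\}$. Consider two nonempty slices, given by $(S,z)$ and $(S',z')$, where both the worlds and the vectors are within $\Delta$.

If $y$ is in the first slice, then $((y-\Delta\mathbf 1)_+,(z'-2\Delta\mathbf 1)_+)\in S'$. If one of the first two coordinates of this point is at least $2\Lambda L\Delta$, exchanging that amount restores $z'$. Otherwise $y$ is within $(2\Lambda L+1)\Delta$ of $0$, which lies in the second slice. By symmetry, the two slices are within $(2\Lambda L+1)\Delta$.

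The maximizer of the strictly concave function $f_\gamma$ depends continuously on the slice, and the nonempty compact convex subsets of $[0,\Lambda]^2$ form a compact space. Hence $u_{12}$ is uniformly continuous, and $V_{12}(S)$ is attained at some $z(S)$. The function $V_{12}$ is also uniformly continuous, since $(z(S)-\Delta\mathbf 1)_+$ has a nonempty slice in any $S'$ within $\Delta$ of $S$.

Apply Theorem 3 with $G(S)=(0,0,z(S))$ and sufficiently fine accuracy, and append $f_\gamma$. ∎

**Theorem 4.** *For $L\ge4$ and $2\le J<L$,*
$$D(L,J)=\frac12,\qquad\frac{\ln L}{2^{15}L}\le1-R(L,J)\le\frac{2\ln(2L)}{L-1}.$$

*Proof.* Theorems 1 and 2 give the impossibility bounds. Since $U^*(S)\ge U(\mathbf 1/\Lambda)>0$, Proposition 1 reduces the guarantees to bounds on $V_{ij}(S)/U^*(S)$. Fix $S\in\mathcal W_\Lambda$ and an optimal state $s^*$.

**First part: deterministic schedules.** Fix attributes $3,\dots,L$ at their optimal values, and let $y$ maximize $f_\gamma$ on the slice. The slice is convex and contains $(s_1^*,s_2^*)$, so the first-order condition gives
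$$\frac{s_1^*+\gamma}{y_1+\gamma}+\frac{s_2^*+\gamma}{y_2+\gamma}\le2 .$$
The outcome therefore dominates $s^*/2-\gamma\mathbf 1$. We have $U(s^*/2)\ge U^*(S)/2$. Letting $\gamma\to0$ and using uniform continuity gives $D(L,J)\ge1/2$.

**Second part: randomized schedules.** Draw the pair $\{i,j\}$ uniformly and use its schedule from Proposition 1. For $\eta\in(0,1)$, say that $j$ *harms* $i$ if fixing the other attributes at $(1-\eta)s^*$ and maximizing $f_\gamma$ on $\{i,j\}$ gives a point $y$ with $y_i<(1-\eta)s_i^*$. If neither member of a pair harms the other, then $V_{ij}(S)\ge(1-\eta)U^*(S)$.

We claim that each $j$ harms at most $(1+\gamma\Lambda)/\eta$ attributes. Let $w=(1-\eta)s^*+te_j$, with $t$ as large as feasibility allows. Separating $S$ from the open orthant above $w$ gives $p\ge0$ with $p\cdot s\le p\cdot w=1$ for all $s\in S$. Since $s^*$ and $\mathbf 1/\Lambda$ are feasible,
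$$\sum_{k\ne j}p_kw_k\le1-\eta,\qquad p_jw_j\ge\eta,\qquad\sum_kp_k\le\Lambda .$$

Suppose that $j$ harms $i$. The slice contains $(w_i,w_j)$, and its maximizer satisfies $p_iy_i+p_jy_j\le p_iw_i+p_jw_j$ and $y_i<w_i$. By strict concavity,
$$0\le f_\gamma(y)-f_\gamma(w_i,w_j)<\frac{y_i-w_i}{w_i+\gamma}+\frac{y_j-w_j}{w_j+\gamma}\le(w_i-y_i)\left(\frac{p_i}{p_j(w_j+\gamma)}-\frac1{w_i+\gamma}\right).$$
Thus $p_i(w_i+\gamma)>p_j(w_j+\gamma)\ge\eta$. The vectors $w$ and $p$ do not depend on $i$, and $\sum_ip_i(w_i+\gamma)\le1+\gamma\Lambda$. This proves the claim.

Put $c=2(1+\gamma\Lambda)/(L-1)$, which is less than $1$ for small $\gamma$. By the claim, the random pair has $1-V_{ij}(S)/U^*(S)>\eta$ with probability at most $c/\eta$. Hence
$$\mathbb E\left[1-\frac{V_{ij}(S)}{U^*(S)}\right]\le\int_0^1\min\{1,c/\eta\}\,d\eta=c\ln(e/c).$$
As $\gamma\to0$, this tends to $\frac2{L-1}\ln\frac{e(L-1)}2\le\frac{2\ln(2L)}{L-1}$. ∎

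Neither bound depends on $J$. Allowing $L-1$ attributes per proxy instead of two leaves the deterministic value unchanged, and improves the randomized loss by at most a constant factor.

## 5 Conclusion and Further Work

We have separated changing an objective from observing its effects. With an exact impact-minimizing robot, concave utility and convex worlds, giving up observation costs half of the final utility in the worst case. Randomization reduces the cost to a $\Theta(\log L/L)$ fraction. One observation makes it arbitrarily small.

The lower bounds hold for smooth utilities and constraints, for schedules of any length, and for any state before the last round. The construction asks more of the model. It probes exponentially many points and treats every possible label separately. It needs unmentioned attributes to stay exactly fixed, and it needs the robot to find the global maximum of the nonconcave proxies in Section 4.1. We do not know the values under noise or for schedules of polynomial length. The leading constant in the randomized loss is also open.

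## Broader Impact

Our schedules repeatedly drive attributes to their lower bounds, and Theorem 1 shows that a proxy issued blindly can be harmful even at an optimal state. They are not a proposal for deployment. They indicate that, in this model, a strong case for continual oversight must rest on time, noise or harm along the way. Theorem 3 also carries a warning, since its destination need not be good for anyone: a fixed list of objectives, each affecting only two attributes, can survey an unknown world and reshape almost all of it.
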